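# Nearly Tight Column Complexity of Matrix Approximation with Homogeneous Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—A matrix is to be approximated from d uniformly sampled columns out of m, given an l-dimensional approximation of its row space. Existing general guarantees need on the order of l ln l columns. This paper determines the true requirement, up to a factor (ln ln l)³, for all homogeneous side information, meaning that the given row space is invariant under a transitive group of column permutations. The answer is min{m, κl}, where κ ∈ [1, ln l] is a deterministic index of how well a vector in that space can concentrate on few columns. The lower bound holds for every estimator. The upper bound is attained by a linear sketch of the sampled columns, whose existence is proved without an efficient construction; for white perturbations, least squares suffices. As a consequence, O(l (ln ln l)³) random columns give Frobenius error within 1 + o(1) of optimal for any l DCT rows with frequencies at most m/l^η, for fixed η > 0. No structure of the frequency set is needed.**

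## I. Introduction

In some applications a matrix can be observed only one full column at a time, and each column is expensive. Chae *et al.* [1], [2] study this problem for Hessian spectra along a reaction path. Their model is $\mathbf M=\mathbf{QS}+\mathbf E$, where $\mathbf S\in\mathbb R^{l\times m}$ is known and may consist, for example, of rows of the Discrete Cosine Transform (DCT). The fSCMA algorithm of [1] has a guarantee once $d\gtrsim l\ln l$ columns are sampled uniformly, under incoherence assumptions. Since $d$ is the dominant cost, the basic question is how many random columns a given $\mathbf S$ really needs.

The logarithm comes from the matrix Chernoff inequality [3]. Incoherence alone cannot remove it: if the row space consists of the sequences of period $l$, every residue class must be sampled, which is a coupon collector problem [4]. Random sampling of trigonometric polynomials has been studied since [5], and $O(l\ln l)$ points suffice for every set of $l$ frequencies [6], [7]. To our knowledge, no smaller order was known for arbitrary frequency sets. For consecutive frequencies, the behavior at constant oversampling was explored numerically in [8].

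Two approaches reach $O(l)$ samples. The first designs the sample from $\mathbf S$ [9], [10], and so does not apply to uniformly sampled columns. The second assumes that every vector in the row space is spread over a constant fraction of the columns [11]. The Dirichlet kernel already violates this assumption.

We show that concentration on few columns is harmless unless it is nearly perfect. What matters is the energy that must remain outside a small set of columns, measured on an exponential scale. Table I compares the resulting bounds with earlier ones.

| Result | Side information | Sample | Columns |
|---|---|---|---|
| [1], [7] | incoherent | uniform | $O(l\ln l)$ |
| [9], [10] | arbitrary | designed from $\mathbf S$ | $O(l)$ |
| Theorem 1 | homogeneous | uniform | $O(\kappa l(\ln\ln l)^3)$ |
| Theorem 2 | homogeneous | uniform | $\Omega(\min\{m,\kappa l\})$ |
| Corollary 1 | any DCT rows, frequencies $\le m/l^\eta$ | uniform | $O(l(\ln\ln l)^3)$ |

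TABLE I. COMPARISON OF SAMPLING REQUIREMENTS

The contributions are the following.

- For every homogeneous $\mathbf S$, the number of uniform columns needed for constant relative error is determined up to $(\ln\ln l)^3$. Both bounds concern the given $\mathbf S$, not a worst case over $\mathbf S$.
- At the upper bound, the sampled basis is conditioned to within $l^\eta$, and the relative excess Frobenius error is $O(l/d)$.
- By an inequality of Nazarov [12], $\kappa=O(1)$ for every set of frequencies on a fine grid. This replaces $\ln l$ by $(\ln\ln l)^3$ for arbitrary frequency sets.

## II. Problem formulation

### A. Signal model

Let $\mathbf S\in\mathbb R^{l\times m}$ have rank $l$, and let the columns of $\mathbf V\in\mathbb R^{m\times l}$ be an orthonormal basis of its row space. For any $\mathbf M\in\mathbb R^{n\times m}$, write

$$\mathbf M=\mathbf{QS}+\mathbf E,\qquad \mathbf E=\mathbf M(\mathbf I-\mathbf{VV}^{\mathsf T}).$$

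This is the smallest possible perturbation in both the spectral and Frobenius norms. A set $\mathcal C\subset[m]$ of $d$ columns is drawn uniformly, and $\mathbf\Psi=\mathbf I_{\mathcal C}\in\{0,1\}^{m\times d}$ selects them. An estimator sees $\mathbf S$, $\mathcal C$ and $\mathbf A=\mathbf{M\Psi}$.

The *column complexity* $d_*(\mathbf S)$ is the least $d$ for which some estimator achieves $\|\mathbf M-\hat{\mathbf M}\|_F^2\le2\|\mathbf E\|_F^2$ with probability at least $2/3$, for every $\mathbf M$.

### B. Notation and Key Definitions

For $B\subset[m]$ put $\nu(B)=l|B|/m$. Integrals over $[m]$ are with respect to $\nu$. Let $v_y\in\mathbb R^l$ be $\sqrt{m/l}$ times row $y$ of $\mathbf V$, and set

$$f_z(y)=\langle z,v_y\rangle,\qquad T_B=\int_Bv_yv_y^{\mathsf T}.$$

Then $T_{[m]}=I$, and $z\mapsto f_z$ is an isometry from $\mathbb R^l$ onto the row space in $L^2(\nu)$.

**Definition 1** (Homogeneity). *$\mathbf S$ is homogeneous if its row space is invariant under a group $\Gamma$ of permutations acting transitively on $[m]$.*

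Examples are Walsh–Hadamard rows, sine and cosine pairs from a discrete Fourier transform, and sums of Laplacian eigenspaces of a vertex-transitive graph. Homogeneity implies $\|v_y\|=1$ for all $y$. Thus incoherence does not distinguish between any of these spaces.

**Definition 2** (Concentration index). *Let $\operatorname{leak}(B)=\lambda_{\min}(T_{B^c})$, the least fraction of energy that a vector in the row space has outside $B$. Define*

$$\kappa=\kappa(\mathbf S)=\max\left\{1,\ \max_{B\subset[m]}\frac{\min\{\ln(1/\operatorname{leak}(B)),\ \ln l\}}{\max\{1,\nu(B)\}}\right\}.$$

For $l\ge3$ we have $1\le\kappa\le\ln l$. Moreover,

$$\|T_B\|_2\le1-e^{-\kappa R}\quad\text{whenever } R\ge\max\{1,\nu(B)\}\text{ and }\kappa R<\ln l.\tag{1}$$

## III. Sketched Column-based Estimators

The upper bounds use estimators of the form

$$\hat{\mathbf M}=\mathbf{ARV}^{\mathsf T},\qquad\mathbf R\in\mathbb R^{d\times l},\qquad\mathbf V^{\mathsf T}\mathbf{\Psi R}=\mathbf I.$$

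The sketching matrix $\mathbf R$ may depend on $\mathbf S$ and $\mathcal C$, but not on $\mathbf M$. By orthogonality,

$$\|\mathbf M-\hat{\mathbf M}\|_F^2=\|\mathbf E\|_F^2+\|\mathbf{E\Psi R}\|_F^2.\tag{2}$$

The choice $\mathbf R=(\mathbf V^{\mathsf T}\mathbf\Psi)^\dagger$ gives the least squares estimate $\hat{\mathbf M}_{\rm LS}$. It coincides with fSCMA when the sketch in [1] is square and invertible.

## IV. Main theorem and analysis

### A. Main result

**Theorem 1.** *For each $\eta\in(0,1)$ there is $C=C(\eta)$ with the following property. Let $\mathbf S$ be homogeneous, let $l\ge C$, and suppose that*

$$C\kappa\,l(\ln\ln l)^3\le d\le\min\{m,l^2\}.$$

*Let $\mathcal G$ be the event $\sigma_l^2(\mathbf V^{\mathsf T}\mathbf\Psi)\ge l^{-\eta}d/m$.*

*(i) $\mathbb P(\mathcal G)\ge1-l^{-3}$. On $\mathcal G$, every $\mathbf M$ satisfies $\|\mathbf M-\hat{\mathbf M}_{\rm LS}\|_2^2\le l^\eta(m/d)\|\mathbf E\|_2^2$.*

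*(ii) $\mathbb E\big[\mathbf 1_{\mathcal G}\|(\mathbf V^{\mathsf T}\mathbf\Psi)^\dagger\|_F^2\big]\le Clm/d$.*

*(iii) There is a rule $\mathcal C\mapsto\mathbf R$ such that, for every $n$ and every $\mathbf M\in\mathbb R^{n\times m}$,*

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\big(\|\mathbf M-\mathbf{ARV}^{\mathsf T}\|_F^2-\|\mathbf E\|_F^2\big)\Big]\le\frac{Cl}{d}\|\mathbf E\|_F^2.$$

**Theorem 2.** *There are absolute constants $c>0$ and $l_0$ with the following property. Let $\mathbf S$ be homogeneous, $l\ge l_0$ and $d\le c\min\{m,\kappa l\}$. For every $n$ and every estimator, possibly nonlinear or randomized, some $\mathbf M\in\mathbb R^{n\times m}$ satisfies*

$$\|\mathbf M-\hat{\mathbf M}\|_F^2>2e^{c\kappa}\|\mathbf E\|_F^2$$

*with probability at least $0.9$.*

Sampling all $m$ columns always suffices. With Markov's inequality, the two theorems therefore give, for every homogeneous $\mathbf S$ with $l$ large,

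$$c\min\{m,\kappa l\}\ \le\ d_*(\mathbf S)\ \le\ C\min\{m,\kappa l\}\,(\ln\ln l)^3.\tag{3}$$

**Corollary 1.** *For each $\eta\in(0,1)$ there is $C=C(\eta)$ such that the following hold when $l\ge C$ and $Cl(\ln\ln l)^3\le d\le l^2$.*

*(a) Let $\mathbf S$ consist of any $l$ distinct DCT rows $\big(\cos\frac{\pi k(2i-1)}{2m}\big)_{i\in[m]}$ with $0\le k\le m/l^\eta$, and let $d\le m$. Then (i)–(iii) of Theorem 1 hold, with $\mathcal G$ replaced by a sub-event. This sub-event and $\mathbf R$ may use auxiliary randomness.*

*(b) Let $\Lambda$ be any set of $l$ points of $\mathbb Z^N$, in any dimension $N$. Let $x_1,\dots,x_d$ be independent and uniform on $[0,1]^N$. With probability at least $1-l^{-3}$, the $d\times l$ matrix $d^{-1/2}\big(e^{2\pi\mathrm i\langle k,x_j\rangle}\big)_{j\le d,\,k\in\Lambda}$ has $\sigma_{\min}^2\ge l^{-\eta}$.*

The proofs are in Appendices C, G and H.

### B. Discussion

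**Interpreting $\kappa$.** With $d=tl$ columns, a set of measure $R$ is missed with probability about $e^{-tR}$. Missing it can amplify the perturbation by the inverse of its leak, which may be as large as $e^{\kappa R}$. Hence $t\gtrsim\kappa$ is necessary. By (3), this obstruction from a single set is the only one, up to $(\ln\ln l)^3$. Many missed sets acting together cannot do more damage than that.

**Interpreting the error.** If $\mathbf M=\mathbf{QS}+\mathbf N$, where $\mathbf N$ has uncorrelated centered entries of variance $\sigma^2$, then least squares recovers $\mathbf{QS}$ with mean squared error $n\sigma^2\|(\mathbf V^{\mathsf T}\mathbf\Psi)^\dagger\|_F^2$. By (ii), this is an $O(l/d)$ fraction of the noise energy. Part (iii) gives the same rate for an arbitrary fixed perturbation.

**Comparison with fSCMA [1].** The spectral bound in [1] has the factor $m/d$ and needs $d\gtrsim l\ln l$. Part (i) pays an additional $l^\eta$ and holds below that range. The Frobenius bounds have no such loss. Neither the rank nor the incoherence of $\mathbf M$ is restricted.

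**Limitations.** The rule in (iii) comes from a minimax theorem, and we do not know an efficient way to compute it. The constants are large, so the improvement is asymptotic. We do not know whether the factor $(\ln\ln l)^3$ can be removed.

## V. Proof Sketch and Key Lemmas

Throughout, $\mathbf S$ is homogeneous. A *sample of rate $t$* is a Poisson process on $[m]$ with intensity $t\nu$. Sums over a sample count multiplicity. We write $X_t$ for nested samples with independent increments.

A *noise* is a family $(e_y)_{y\in[m]}$ in a Euclidean space such that $\|e_y\|\le1$, $\int e_yv_y^{\mathsf T}=0$, and $\langle e_y,e_{y'}\rangle$ is $\Gamma$-invariant. Fix a noise. For $X\subset[m]$ define

$$\mathcal K(X)=\operatorname{span}\{(v_y,e_y):y\in X\},$$

$$|z|_{X,\epsilon}^2=\min\big\{\|\beta\|^2+\epsilon^2\|h\|^2:\ (z,0)\equiv(\beta,h)\bmod\mathcal K(X)\big\}.$$

The congruence says that a combination of the columns in $X$ estimates the functional $z$ with bias $\beta$ and noise $-h$. The seminorm is at most $\|z\|$, decreases with $X$, and increases with $\epsilon$.

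Call a column $y$ *bad* if $|v_y|_{X,\epsilon}>\lambda$, and put

$$p(t;\epsilon,\lambda)=\mathbb P\big(|v_x|_{X_t,\epsilon}>\lambda\big).$$

By homogeneity this does not depend on $x$. The bad set therefore has expected measure $l\,p(t;\epsilon,\lambda)$.

Nearness of columns is defined by a random walk. Let $k(y,y')=\langle v_y,v_{y'}\rangle^2$, which is a Markov kernel with respect to $\nu$. Let $k^{(i)}$ be its iterates, and set

$$u_x=\sum_{i\ge1}2^{-i}k^{(i)}(x,\cdot).$$

Then

$$0\le u_x\le1,\qquad\int u_x=1,\qquad k(x,\cdot)\le2u_x,\qquad\int u_x(y)k(y,\cdot)\,d\nu(y)\le2u_x.\tag{4}$$

The first proposition is deterministic. It recovers column $x$ from the columns outside $B$ when $B$ is small near $x$, even if $B$ is large elsewhere.

**Proposition 1.** *There is an absolute constant $C_1\ge2$ with the following property. Let $J\ge1$, and let $q$ be an integer with $C_1\kappa J\ln(2J)\le q\le\ln l$. If $\int_B\min\{1,e^qu_x\}\le J$, then $\zeta=(T_{B^c}+e^{-2q}I)^{-1}v_x$ satisfies*

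$$\|v_x-T_{B^c}\zeta\|\le e^{-q/12}.$$

The second turns a bound on the mean into an exponential tail bound.

**Proposition 2.** *Let $0<\epsilon\le\lambda$, let $t,s,j>0$, and let $r\ge1$ be an integer. Let $w:[m]\to[0,1]$ satisfy $p(t;\epsilon,\lambda)\int w\le1/2$. Then $B=\{y:|v_y|_{X_{t+2s},\epsilon}>(2r+1)\lambda\}$ satisfies*

$$\mathbb P\Big(\int_Bw>j+1\Big)\le2(1+s/t)^{-r}+4^re^{-sj/2}.$$

Together they give an induction on scales, in the spirit of multiscale analysis for random operators [13]. Fix an integer $K\ge100$, and let $\mathsf H(t,q)$ be the statement

$$p\big(t;\ e^{-16Kq},\ e^{-3q}\big)\le e^{-K^2q}.$$

**Proposition 3.** *There is $C_2=C_2(K)$ with the following property. Let $q$ be an integer with $C_2\kappa\le q\le\ln l$, and let $0<t\le q^2$. Then $\mathsf H(t,q)$ implies $\mathsf H(t',q')$, where*

$$q'=\lfloor(1+1/K)q\rfloor,\qquad\sqrt{t'}=\sqrt t+40K^2\sqrt{2C_1\kappa\ln(q/\kappa)}.$$

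**Remark.** The exponent of the failure probability grows geometrically, so $O(\ln\ln l)$ steps make that probability polynomially small. Each step adds $O(\sqrt{\kappa\ln\ln l})$ to $\sqrt t$. The total rate is $O(\kappa(\ln\ln l)^3)$.

## VI. Examples

**Periodic sequences.** Let $l$ divide $m$, and let the row space consist of the sequences of period $l$. A residue class has measure $1$ and zero leak, so $\kappa=\ln l$. Theorem 2 recovers the coupon collector bound. This space is spanned by Fourier rows whose frequencies are multiples of $m/l$, so Fourier side information needs some restriction on the grid.

**Arbitrary frequencies on a fine grid.** Here $\kappa=O(1)$, as shown in Appendix H. The frequencies may be consecutive, lacunary, or structured at many scales.

**Block transforms.** Split the columns into equal blocks. On each block, independently, take the trigonometric polynomials of degree at most $(j-1)/2$ on a sufficiently fine grid. A block has measure $j$ and zero leak. Sets of measure at most $j/2$ are covered by the argument of Appendix H. Thus $\kappa\asymp1+(\ln l)/j$, and every order between $1$ and $\ln l$ occurs.

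## VII. Conclusions

For homogeneous side information, one deterministic index determines the number of uniformly sampled columns up to a factor $(\ln\ln l)^3$. The usual logarithm is needed only when the row space contains almost perfectly concentrated vectors, which does not happen for frequencies on a fine grid. It remains open to close the gap in (3), to prove Theorem 1(iii) for least squares itself, and to treat general incoherent side information.

## Appendix A. Technical preliminaries

Let $Y$ be a sample of rate $\tau$, and let $\xi$ take values in a Euclidean space. We call $\Delta=\tau\int\xi-\sum_{y\in Y}\xi(y)$ a *fluctuation of scale $\sigma$* if $\sup\|\xi\|\le\sigma$ and $\tau\int\|\xi\|^2\le\sigma^2$. Pinelis's inequality [14], passed to the Poisson limit, gives

$$\mathbb E\cosh(\|\Delta\|/\sigma)\le\exp\Big(\tau\int\big(e^{\|\xi\|/\sigma}-1-\|\xi\|/\sigma\big)\Big)\le e.$$

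Together with the variance formula, this yields, for $a\ge1$,

$$\mathbb E\|\Delta\|^2\le\sigma^2,\qquad\mathbb P(\|\Delta\|>3a\sigma)\le e^{-a},\qquad(\mathbb E\|\Delta\|^K)^{1/K}\le CK\sigma.\tag{5}$$

Put $N_B=\int_Be_yv_y^{\mathsf T}$. Bessel's inequality gives

$$\|T_B\|_F^2\le\nu(B),\qquad\|N_B\|_F^2\le\nu(B).\tag{6}$$

The minimizer in $|z|_{X,\epsilon}$ is an orthogonal projection of $(z,0)$, so it is linear in $z$. Write it as $(Z_Xz,H_Xz)$, and note that $\|Z_X\|_2\le1$.

**Lemma 1.** *Fix $X$ and $0<\epsilon\le\lambda$. Let $B=\{y:|v_y|_{X,\epsilon}>\lambda\}$, and let $Y$ be a sample of rate $1$. There are random linear maps $U,W$ such that*

$$(T_{B^c}\zeta,0)\equiv(U\zeta,\ W\zeta+N_B\zeta)\bmod\mathcal K(X\cup Y)\quad\text{for all }\zeta.$$

*For fixed $\zeta$, the vectors $U\zeta$ and $W\zeta$ are fluctuations of scales $\lambda\|\zeta\|$ and $2(\lambda/\epsilon)\|\zeta\|$.*

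*Proof.* Let $r_y=(Z_Xv_y,H_Xv_y+e_y)$, so that $r_y\equiv(v_y,e_y)$. For $y\notin B$, its two components have norms at most $\lambda$ and $2\lambda/\epsilon$. Define

$$(U\zeta,W\zeta)=\int_{B^c}f_\zeta(y)r_y-\sum_{y\in Y\setminus B}f_\zeta(y)r_y.$$

The sum lies in $\mathcal K(X\cup Y)$. The integral is congruent to $(T_{B^c}\zeta,-N_B\zeta)$, because $N_{[m]}=0$. The scales follow from $|f_\zeta|\le\|\zeta\|$ and $\int f_\zeta^2=\|\zeta\|^2$. ∎

**Lemma 2.** *If $0<\epsilon\le\lambda\le1$ and $a\ge1$, then*

$$p(t+1;\epsilon\lambda,12a\lambda^2)\le3\lambda^{-4}p(t;\epsilon,\lambda)+2e^{-a}.$$

*Proof.* Apply Lemma 1 with $X=X_t$ and $\zeta=\beta=Z_Xv_x$. This gives

$$(v_x,0)\equiv(T_B\beta+U\beta,\ H_Xv_x+W\beta+N_B\beta).$$

By (6), both $\|T_B\beta\|^2$ and $\|N_B\beta\|^2$ have integral over $x$ at most $\nu(B)$. Outside a set of $x$ of measure at most $3\lambda^{-4}\nu(B)$, we therefore have $x\notin B$, $\|T_B\beta\|\le\lambda^2$ and $\|N_B\beta\|\le1$. For such $x$, (5) shows that with conditional probability at least $1-2e^{-a}$,

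$$|v_x|_{X\cup Y,\epsilon\lambda}\le\lambda^2+3a\lambda^2+\epsilon\lambda\big(\lambda/\epsilon+6a\lambda^2/\epsilon+1\big)\le12a\lambda^2.$$

Average over $x$ and $X_t$. ∎

## Appendix B. Prior results

**Theorem 3** (Nazarov [12]). *There is an absolute constant $A_0$ with the following property. If a trigonometric polynomial $f$ has at most $l$ nonzero Fourier coefficients, and $B\subset\mathbb T$ has normalized measure $|B|\le2/3$, then*

$$\|f\|_{L^2(\mathbb T)}\le e^{A_0l|B|}\|f\|_{L^2(\mathbb T\setminus B)}.$$

Lemma 3 below is a two-density form of Talagrand's inequality [15]. Lemma 4 uses the stable compression argument of [16]. We include the short proofs.

**Lemma 3.** *Let $\mathcal T$ be a nonempty increasing family of subsets of $[m]$. Let $D(X)$ be the least number of points that must be added to $X$ to reach $\mathcal T$. Then*

$$\mathbb P(X_t\in\mathcal T)\cdot\mathbb E\,(1+s/t)^{D(X_{t+s})}\le1.$$

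*Proof.* First consider independent inclusion probabilities $b\le b'$, with $b'/b$ in place of $1+s/t$. Use induction on the number of points.

Let $\tau_0\le\tau_1$ be the $b$-probabilities of the sections of $\mathcal T$ without and with the last point, and put $\theta=\tau_0/\tau_1$. By induction, the expectation is at most $b'/\tau_1+(1-b')\min\{1/\tau_0,\,b'/(b\tau_1)\}$. The product is thus at most

$$\big(b+(1-b)\theta\big)\big(b'+(1-b')\min\{1/\theta,\,b'/b\}\big).$$

This increases in $\theta$ for $\theta\le b/b'$. For $\theta\ge b/b'$ it equals $(1+b(1-\theta)/\theta)(1-b'(1-\theta))$, which is at most $1$.

Now replace each point by $N$ copies, take $b=tl/(mN)$ and $b'=(t+s)l/(mN)$, and let $N\to\infty$. ∎

**Lemma 4.** *Let $\xi:[m]\to\mathbb R^r$, and let $Y$ be Poisson with intensity $s\nu'$ for some measure $\nu'$. With probability at least $1-4^re^{-sj/2}$, there are at most $r$ points $y_i\in Y$ such that, outside a set of $\nu'$-measure at most $j$,*

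$$\xi(y)=\sum_i\alpha_i(y)\,\xi(y_i)\quad\text{with all }|\alpha_i(y)|\le1.$$

*Proof.* Order the subsets of $[m]$ on which $\xi$ is linearly independent by cardinality, then by spanned volume, with a fixed rule for ties. Let $\phi(Y)$ be the greatest one contained in $Y$. By Cramer's rule, it represents every point of $Y$ in the required form. Also, $\phi(Y')=\phi(Y)$ whenever $\phi(Y)\subset Y'\subset Y$.

Split $Y$ into $2r$ independent parts of equal intensity. Some $r$ of them contain $\phi(Y)$. Fix $r$ parts and condition on their union $Y'$. If the set not represented by $\phi(Y')$ has measure above $j$, the other parts avoid it with probability at most $e^{-sj/2}$. There are at most $4^r$ choices of parts. ∎

## Appendix C. Proof of Theorem 1

Fix $K=\lceil1400/\eta\rceil$. Constants in this appendix depend only on $K$, and in particular not on the noise. Set

$$q_0=\min\big\{\lceil C_2\kappa\rceil,\ \lceil20K^{-2}\ln l\rceil\big\},\qquad q_{i+1}=\lfloor(1+1/K)q_i\rfloor.$$

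Stop at the first index $i_*$ with $K^2q_{i_*}\ge20\ln l$. By enlarging $C_2$ and $l$, we may assume that $q_0$ is large and that $K^2q_{i_*}\le21\ln l$. Write

$$\epsilon_i=e^{-16Kq_i},\qquad\lambda_i=e^{-3q_i},\qquad\delta_i=e^{-K^2q_i}.$$

**Step 1: the initial scale.** We use the golfing scheme of [17]. For a fresh sample $Y$ of rate $\tau\ge1$,

$$(z,0)\equiv\int f_z(y)(v_y,e_y)-\frac1\tau\sum_{y\in Y}f_z(y)(v_y,e_y).\tag{7}$$

Both components on the right are fluctuations of scale $\|z\|/\sqrt\tau$. By (5), we can choose $\tau=\tau(K)$ so that their $L^K$ norms are at most $\|z\|/2$.

Apply (7) repeatedly to the first component, $K^2q_0$ times. The total rate is $t_0=\tau K^2q_0=O(\kappa)$. We obtain linear maps $Z,H$ with $(z,0)\equiv(Zz,Hz)$. For each unit vector $z$, the $L^K$ norms of $Zz$ and $Hz$ are at most $2^{-K^2q_0}$ and $1$.

Since $2^{-K^2q_0}\le\epsilon_0$, Markov's inequality gives

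$$p(t_0;\epsilon_0,\lambda_0)\le(2\epsilon_0/\lambda_0)^K\le\delta_0.$$

Thus $\mathsf H(t_0,q_0)$ holds.

**Step 2: all scales.** If $i<i_*$, then $C_2\kappa\le q_i\le\ln l$. Define $t_{i+1}$ from $t_i$ as in Proposition 3. The $q_i$ grow geometrically and $\kappa\ln(q_i/\kappa)\le q_i$, so $t_i\le Cq_i\le q_i^2$. Hence $\mathsf H(t_i,q_i)$ holds for all $i\le i_*$. Since $i_*=O(\ln\ln l)$,

$$t_{i_*}\le C\kappa(\ln\ln l)^3.$$

Each argument below uses total rate at most $d/(2l)$. The union of its samples has at most $d$ points except with probability $e^{-cd}$. By symmetry, we may couple it to lie in $\mathcal C$ outside that event.

**Step 3: part (i).** If $d\ge C'l\ln l$ for a large constant $C'$, the bound on $\mathbb P(\mathcal G)$ is the matrix Chernoff inequality [3]. Assume $d<C'l\ln l$.

Take as noise the columns of $\mathbf I-\mathbf{VV}^{\mathsf T}$. Work at the last scale and drop its index. Let $B$ be the bad set, and let $G$ be the sum of $v_yv_y^{\mathsf T}$ over the distinct points of $X_t$.

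For $y\notin B$, the minimizer gives $v_y=\sum_{y'\in X_t}c_{y'}v_{y'}+\beta$ with

$$\|\beta\|^2+\epsilon^2\|(\mathbf I-\mathbf{VV}^{\mathsf T})c\|^2\le\lambda^2,\qquad\|\mathbf V^{\mathsf T}c\|^2=\frac lm\|v_y-\beta\|^2\le4.$$

Therefore

$$v_y^{\mathsf T}(G+\epsilon^2I)^{-1}v_y\le\|c\|^2+\|\beta\|^2/\epsilon^2\le5\lambda^2/\epsilon^2.$$

Put $L=\epsilon(G+\epsilon^2I)^{-1/2}$. Then $\|L\|_2\le1$, and $\|Lv_y\|^2\le5\lambda^2$ off $B$.

Let $G_Y=\sum_{y\in Y\setminus B}v_yv_y^{\mathsf T}$ for a fresh sample $Y$ of rate $1$. By the matrix Bernstein inequality [18], $L(T_{B^c}-G_Y)L\preceq I/4$ except with probability $le^{-c/\lambda^2}$. Here $\lambda\le l^{-60/K^2}$. Also, $\nu(B)\le1/4$ except with probability $4l^{-19}$. When both events hold,

$$G_Y\succeq\tfrac34I-\tfrac14(I+G/\epsilon^2),\qquad\text{so}\qquad G+G_Y\succeq2\epsilon^2I\succeq l^{-\eta/2}I.$$

All multiplicities in $Y$ are at most $\ln l$, except with probability $l/\lceil\ln l\rceil!$. Hence, with probability at least $1-l^{-3}$,

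$$\sigma_l^2(\mathbf V^{\mathsf T}\mathbf\Psi)\ge\frac lm\cdot\frac{l^{-\eta/2}}{1+\ln l}\ge l^{-\eta}\frac dm.$$

On $\mathcal G$ we have $\mathbf M-\hat{\mathbf M}_{\rm LS}=\mathbf E(\mathbf I-\mathbf\Pi)$, where $\mathbf\Pi=\mathbf\Psi(\mathbf V^{\mathsf T}\mathbf\Psi)^\dagger\mathbf V^{\mathsf T}$. A nonzero idempotent satisfies $\|\mathbf I-\mathbf\Pi\|_2\le\|\mathbf\Pi\|_2$. This proves (i).

**Step 4: removing the bias.** Return to an arbitrary noise. For a random map put $[Z]=(\mathbb E\|Z\|_F^2/l)^{1/2}$. We maintain linear maps with $(z,0)\equiv(Zz,Hz)$ modulo the span of all samples used. Step 1 provides a pair with $[Z]\le\sqrt{\delta_0}$ and $[H]\le1$.

We can always arrange $\|Z\|_2\le2$. Let $\Pi$ project onto the right singular vectors of $Z$ with singular value at most $1$, and replace $(Z,H)$ by $(Z\Pi+I-\Pi,\ H\Pi)$. Neither Frobenius norm increases.

A *round at scale $i$* applies Lemma 1 to $(X_{t_i},\epsilon_i,\lambda_i)$ with a new independent sample. It replaces $(Z,H)$ by

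$$\big((T_B+U)Z,\ \ H+(W+N_B)Z\big),$$

and then restores $\|Z\|_2\le2$. By (5) and (6), the new pair satisfies

$$[Z^+]\le\lambda_i[Z]+2\sqrt{\delta_i},\qquad[H^+]\le[H]+2\epsilon_i^{-1}[Z]+2\sqrt{\delta_i}.$$

Perform $K$ rounds at each scale $i=1,\dots,i_*$. Suppose $[Z]\le6\sqrt{\delta_{i-1}}$ at the start of scale $i$. This bound persists through its rounds. At their end $[Z]\le6\sqrt{\delta_i}$, because $\sqrt{\delta_{i-1}/\delta_i}\le e^{Kq_i/2}$ and $\lambda_i^K=e^{-3Kq_i}$. Each round increases $[H]$ by at most

$$12e^{16Kq_i-K^2q_{i-1}/2}+2\sqrt{\delta_i}\le14e^{-q_i}.$$

At the end, $[H]\le C$ and $\mathbb E\|Z\|_F^2\le36l^{-19}$.

On the event $\|Z\|_2\le1/2$, put $H_1=H(I-Z)^{-1}$. Then $(z,0)\equiv(0,H_1z)$ for all $z$, and $\|H_1\|_F\le2\|H\|_F$.

Take one more sample $Y$, of rate $\tau=d/(4l)$. Since $(v_y,e_y)\equiv(0,H_1v_y+e_y)$, identity (7) gives $(z,0)\equiv(0,H_2z)$, where

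$$H_2=\int(H_1v_y+e_y)v_y^{\mathsf T}-\frac1\tau\sum_{y\in Y}(H_1v_y+e_y)v_y^{\mathsf T}.$$

Its conditional second moment is at most $2(\|H_1\|_F^2+l)/\tau$. Thus, outside an event of probability $O(l^{-19})$, there is an exact representation using only columns in $\mathcal C$. The expectation of $\|H_2\|_F^2/l$ on the successful event is at most $Cl/d$.

**Step 5: one rule for all noises.** Let $\mathcal N$ be the compact convex set of $\Gamma$-invariant $m\times m$ matrices $\Sigma\succeq0$ with $\Sigma\mathbf V=0$ and $\operatorname{tr}\Sigma\le1$. For $\Sigma\in\mathcal N$, the matrix $m\Sigma$ is the Gram matrix of a noise.

A *rule* $\mathcal R$ assigns to each $\mathcal C\in\mathcal G$ a matrix $R_{\mathcal C}\in\mathbb R^{m\times l}$, supported on the rows in $\mathcal C$, with $\mathbf V^{\mathsf T}R_{\mathcal C}=I$. Its risk is

$$\Phi(\mathcal R,\Sigma)=\mathbb E\big[\mathbf 1_{\mathcal G}\operatorname{tr}(R_{\mathcal C}^{\mathsf T}\Sigma R_{\mathcal C})\big].$$

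Fix $\Sigma$. When Step 4 succeeds, write $(z,-H_2z)=\sum_{y\in\mathcal C}c_y(z)(v_y,e_y)$ with $c$ linear. The map $z\mapsto\sqrt{m/l}\,c(z)$ is an admissible matrix of cost $\|H_2\|_F^2/l$. When Step 4 fails but $\mathcal G$ holds, least squares has cost at most $\operatorname{tr}(\mathbf\Psi^{\mathsf T}\Sigma\mathbf\Psi)\,l^\eta m/d\le l^\eta$. Minimizing separately for each $\mathcal C$, and using $d\le l^2$, gives

$$\inf_{\mathcal R}\Phi(\mathcal R,\Sigma)\le Cl/d.$$

The risk is continuous, convex in $\mathcal R$ and linear in $\Sigma$. By Sion's minimax theorem [19], one rule has risk at most $2Cl/d$ on all of $\mathcal N$.

View $g\in\Gamma$ as a permutation matrix, and write $g\mathbf V=\mathbf VO_g$ with $O_g$ orthogonal. Since $\mathcal G$ is $\Gamma$-invariant,

$$\bar R_{\mathcal C}=\frac1{|\Gamma|}\sum_gg^{-1}R_{g\mathcal C}O_g$$

is again a rule. Let $\Sigma\succeq0$ satisfy $\Sigma\mathbf V=0$ and $\operatorname{tr}\Sigma\le1$, without assuming invariance. By convexity, the risk of the new rule at $\Sigma$ is at most the risk of $\mathcal R$ at $|\Gamma|^{-1}\sum_gg\Sigma g^{-1}$, which lies in $\mathcal N$.

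Take $\mathbf R=\mathbf\Psi^{\mathsf T}\bar R_{\mathcal C}$. The choice $\Sigma=\mathbf E^{\mathsf T}\mathbf E/\|\mathbf E\|_F^2$, together with (2), proves (iii). The choice $\Sigma=(\mathbf I-\mathbf{VV}^{\mathsf T})/m$ gives $\mathbb E[\mathbf 1_{\mathcal G}\|\mathbf R\|_F^2]\le l+2Clm/d$. The pseudo-inverse is the right inverse of least Frobenius norm, so (ii) follows. ∎

## Appendix D. Proof of Proposition 1

Constants here are absolute. Let $P$ be the orthogonal projection of $L^2(\nu)$ onto the row space. Its kernel is $\langle v_y,v_{y'}\rangle$.

Split $B$ into layers

$$B_i=B\cap\{e^{-i-1}<u_x\le e^{-i}\}\quad(0\le i<q),\qquad B_q=B\cap\{u_x\le e^{-q}\}.$$

Put $m_i=\int_{B_i}\min\{1,e^qu_x\}$. Then $\sum m_i\le J$ and $\int_{B_i}u_x\le e^{-i}m_i$. For $i<q$ we have $m_i=\nu(B_i)$.

If $i\le i'$ and $i<q$, then (4) gives $\int_{B_{i'}}\int_{B_i}k\le2e^{i+1-i'}m_{i'}$. Hence

$$\|\mathbf 1_{B_i}P\mathbf 1_{B_{i'}}\|\le3e^{-|i-i'|/2}\sqrt{m_i+m_{i'}}\qquad\text{unless }i=i'=q.\tag{8}$$

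Fix $f$ in the row space. Set $F=\|f\mathbf 1_{B^c}\|$ and $a_i=\|f\mathbf 1_{B_i}\|$, and define the envelope

$$g(s)=\max_{0\le i\le q}a_ie^{-|s-i|/4},\qquad s\in\mathbb R.$$

We claim that

$$g(0)\le2e^{q/4}F+e^{-q/8}\|f\|.\tag{9}$$

We may assume $g(0)>2e^{q/4}F$, so that $g>2F$ on $[0,q]$. The plan is to show that $\ln g$ has little downward variation on this interval.

**There are few peaks.** Call an integer $0\le i<q$ a *peak* if $g(i)=a_i$. At a peak, $a_{i'}\le a_ie^{|i-i'|/4}$ for all $i'$. Using $f=Pf$, (8) and $F\le a_i/2$, we obtain

$$\tfrac12\le3\sum_{i'}e^{-|i-i'|/4}\sqrt{m_i+m_{i'}}.$$

By Cauchy–Schwarz, $\sum_{i'}e^{-|i-i'|/4}(m_i+m_{i'})\ge c$. Summing over $i$ shows that there are at most $CJ$ peaks.

**Light islands are low.** An *island at level $\sigma$* is a component $I=(s,s')$ of $\{g>\sigma\}$ with $0<s'\le q$. Then $g(s)=g(s')=\sigma>F$, and the maximum of $g$ on $I$ is attained at a peak. Define the weight $\omega(I)$ as $\sum_{i\in I}m_i$ plus the number of peaks in $I$. Each weight is at least $1$, and disjoint islands have total weight at most $CJ$.

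Let $f_I$ be the restriction of $f$ to $\bigcup_{i\in I}B_i$. Apply (1) with $R=\max\{1,\sum_{i\in I}m_i\}$. This is allowed because $\kappa R\le\kappa J<\ln l$. Since $R\le\omega(I)$,

$$e^{-\kappa\omega(I)}\|f_I\|^2\le\|f_I\|^2-\langle Pf_I,f_I\rangle=\langle P(f-f_I),f_I\rangle.$$

If $i\in I$ and $i'\notin I$, an endpoint of $I$ lies between them, so $a_ia_{i'}\le\sigma^2e^{|i-i'|/4}$. The sum of $e^{-|i-i'|/4}$ over such pairs is bounded by an absolute constant. By (8), the right side above is therefore at most $F\|f_I\|+C\sqrt J\sigma^2$. Since $F\le\sigma\le\max_Ig\le\|f_I\|$, we conclude that

$$\ln\frac{\max_Ig}{\sigma}\le\kappa\,\omega(I)+\ln(CJ).\tag{10}$$

**Summing over islands.** The function $\ln g$ is piecewise linear. Its downward variation on $[0,q]$ equals

$$\mathcal D=\int_0^\infty\#\{\text{islands at level }\sigma\}\,\frac{d\sigma}\sigma.$$

Consider the islands, at all levels, with weight in $[2^b,2^{b+1})$. Any two islands are nested or disjoint. None in this class can contain two disjoint members of the class. The class therefore splits into chains of nested islands, with members of different chains disjoint. There are at most $CJ2^{-b}$ chains.

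Each chain has at most one island per level. By (10), its levels span at most $\kappa2^{b+1}+\ln(CJ)$ on the logarithmic scale. Thus, if $C_1$ is large,

$$\mathcal D\le\sum_{1\le2^b\le CJ}CJ2^{-b}\big(\kappa2^{b+1}+\ln(CJ)\big)\le C'\kappa J\ln(2J)\le q/16.$$

All slopes of $\ln g$ are $\pm1/4$. Hence $\ln g(q)-\ln g(0)=q/4-2\mathcal D\ge q/8$. Since $g(q)\le\|f\|$, claim (9) follows.

**Conclusion.** Using $f(x)=(Pf)(x)$ and $k(x,\cdot)\le2u_x$,

$$|f(x)|\le F+\sum_ia_i\sqrt{2e^{-i}m_i}\le F+C\sqrt J\,g(0).$$

Put $\theta=e^{-2q}$. By (9), for $C_1$ large,

$$\theta f(x)^2\le CJe^{-q/4}(F^2+\theta\|f\|^2)\le e^{-q/6}(F^2+\theta\|f\|^2).$$

As $f$ is arbitrary, $\theta\,v_x^{\mathsf T}(T_{B^c}+\theta I)^{-1}v_x\le e^{-q/6}$. The left side is at least $\|\theta\zeta\|^2$, and $\theta\zeta=v_x-T_{B^c}\zeta$. ∎

## Appendix E. Proof of Proposition 2

Write $B(X)=\{y:|v_y|_{X,\epsilon}>\lambda\}$. The family $\mathcal T=\{X:\int_{B(X)}w\le1\}$ is increasing. Markov's inequality gives $\mathbb P(X_t\in\mathcal T)\ge1/2$.

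By Lemma 3, except with probability $2(1+s/t)^{-r}$, there is a set $F$ with $|F|\le r$ and $X'=X_{t+s}\cup F\in\mathcal T$. Condition on $X_{t+s}$ and fix such an $F$. For each $y\notin B(X')$, choose $\xi(y)\in\mathbb R^F$ such that

$$(v_y,0)\equiv\sum_{b\in F}\xi_b(y)(v_b,e_b)+(\beta_y,h_y)\bmod\mathcal K(X_{t+s}),\qquad\|\beta_y\|^2+\epsilon^2\|h_y\|^2\le\lambda^2.$$

Thin the next sample of rate $s$ to intensity $s\nu'$, where $d\nu'=w\mathbf 1_{B(X')^c}\,d\nu$, and apply Lemma 4. Whenever $\xi(y)=\sum_i\alpha_i\xi(y_i)$, the contributions of $F$ cancel:

$$(v_y,0)\equiv(\beta_y,h_y)+\sum_i\alpha_i\big[(v_{y_i},0)-(\beta_{y_i},h_{y_i})\big]\bmod\mathcal K(X_{t+s}).$$

Each $y_i$ lies in $X_{t+2s}$, so $(v_{y_i},0)\equiv(0,-e_{y_i})$ modulo $\mathcal K(X_{t+2s})$. Therefore

$$|v_y|_{X_{t+2s},\epsilon}\le\lambda+r(\epsilon+\lambda)\le(2r+1)\lambda.$$

The remaining columns have $w$-weighted measure at most $1$ inside $B(X')$ and at most $j$ outside it. ∎

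## Appendix F. Proof of Proposition 3

Put $\epsilon=e^{-16Kq}$, $\lambda=e^{-3q}$ and $\delta=e^{-K^2q}$. Further, put

$$a=2K^2q,\quad\rho=2C_1\kappa\ln(q/\kappa),\quad j=q/\rho,\quad s=40K^2(\rho+\sqrt{t\rho}),\quad r=\lceil a(1+t/s)\rceil.$$

If $C_2$ is large, then $q$ is large and $1\le j\le q/(4\kappa)$. Hence $J=j+1$ satisfies the numerical hypothesis of Proposition 1.

**Few bad columns lie near $x$.** We have $(1+s/t)^{-r}\le e^{-a}$. Also $s\ge20K^2\rho(1+t/s)$, which gives $sj/2\ge a+2r$.

The weight $w=\min\{1,e^qu_x\}$ satisfies $\delta\int w\le\delta e^q\le1/2$. Let

$$B=\{y:|v_y|_{X_{t+2s},\epsilon}>(2r+1)\lambda\}.$$

By Proposition 2, for each $x$ we have $\int_Bw\le J$ except with probability $3e^{-a}$. By monotonicity, $\mathbb E\nu(B)\le l\delta$.

**Recovering $x$.** Let $\zeta$ be as in Proposition 1, so $\|\zeta\|\le e^{2q}$. Apply Lemma 1 with a further sample of rate $1$, and use (5). Except with total probability $5e^{-a}$,

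$$|v_x|_{X_{t+2s+1},\epsilon}\le e^{-q/12}+9a(2r+1)\lambda e^{2q}+\epsilon\|N_B\zeta\|.$$

Since $r\le2a(1+q^2)$, the middle term is at most $e^{-q/2}$.

By (6), the integral of $\|N_B\zeta\|^2$ over $x$ is at most $e^{4q}\nu(B)$. For uniformly random $x$, the last term therefore exceeds $e^{-q}$ with probability at most $\epsilon^2e^{6q}\delta$. As $p$ does not depend on $x$,

$$p(t+2s+1;\epsilon,e^{-q/15})\le5e^{-a}+\epsilon^2e^{6q}\delta\le e^{-(K^2+2K)q}.$$

**Restoring the precision.** Put $\ell_i=\exp(-(3/2)^iq/15)$. For large $q$ we have $12a\ell_i^2\le\ell_{i+1}$. Apply Lemma 2 ten times, with thresholds $\ell_0,\dots,\ell_9$. Its hypothesis holds because $\epsilon\le\ell_{10}$.

Since $\prod_{i<10}\ell_i\ge e^{-7.6q}$ and $\ell_{10}\le e^{-3.8q}$, we obtain

$$p\big(t+2s+11;\ \epsilon e^{-8q},\ e^{-3.8q}\big)\le e^{-(K^2+2K-32)q}.$$

Finally, $q/(2K)\le q'-q\le q/K$ and $t+2s+11\le t'$. Monotonicity in all three parameters gives $\mathsf H(t',q')$. ∎

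## Appendix G. Proof of Theorem 2

Let $\kappa_0$ be a large absolute constant, and take $c<\min\{1/32,1/\kappa_0\}$. It suffices to exhibit a random $\mathbf M$ with the stated property, since averaging then gives a fixed one.

If $\kappa\le\kappa_0$, then $d<l$. Take $\mathbf M=\mathbf Q_0\mathbf V^{\mathsf T}$ with $\mathbf Q_0$ Gaussian. Then $\mathbf E=0$, while every estimator has positive error almost surely. From now on assume $\kappa>\kappa_0$.

**A concentrated vector.** Choose $B$ attaining the maximum in Definition 2, and put $R=\max\{1,\nu(B)\}$. Then $\kappa R\le\ln l$ and $\operatorname{leak}(B)\le e^{-\kappa R}$.

For $g\in\Gamma$, let $z_g$ be a unit top eigenvector of $T_{gB}$. Then $z_gz_g^{\mathsf T}\preceq2T_{gB}$. By transitivity,

$$\operatorname{avg}_g\,z_gz_g^{\mathsf T}\preceq(2R/l)I.\tag{11}$$

Let $t=\min\{\kappa/8,m/l\}$. The expected number of distinct points of $X_t$ is at least $tl/2\ge2d$. We may therefore couple $\mathcal C\subset X_t$ with probability $1-o(1)$ as $l\to\infty$. Put $G=\sum_{y\in X_t}v_yv_y^{\mathsf T}$ and $\gamma=e^{-\kappa R/2}$.

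**Many translates are missed.** Let $I_g$ be the indicator of $X_t\cap gB=\emptyset$. Its mean is $p_0=e^{-t\nu(B)}\ge e^{-\kappa R/8}$. We have

$$\mathbb EI_gI_{g'}=p_0^2e^{t\nu(gB\cap g'B)},\qquad\operatorname{avg}_{g,g'}\nu(gB\cap g'B)=\nu(B)^2/l.$$

Hence the variance of $\operatorname{avg}_gI_g$ is at most $p_0^2\,tR^2e^{tR}/l=o(p_0^2)$. So $\operatorname{avg}_gI_g\ge p_0/2$ with probability $1-o(1)$.

Given $I_g=1$, the mean of $z_g^{\mathsf T}Gz_g$ is at most $t\gamma^2$. The fraction of $g$ with $I_g=1$ and $z_g^{\mathsf T}Gz_g>\gamma$ thus has mean at most $p_0t\gamma$. It is below $p_0/4$ with probability at least $1-\kappa e^{-\kappa/2}$.

On both events, a fraction at least $p_0/4$ of the $g$ satisfy $z_g^{\mathsf T}(G+\gamma I)^{-1}z_g\ge1/(2\gamma)$. By (11),

$$\operatorname{tr}(G+\gamma I)^{-1}\ge\frac l{2R}\cdot\frac{p_0}{8\gamma}\ge le^{\kappa/4}.\tag{12}$$

**No estimator can compensate.** Let $\mathbf M=\mathbf Q_0\mathbf V^{\mathsf T}+\mathbf N$, with independent centered Gaussian entries of variance $m/(l\gamma)$ in $\mathbf Q_0$ and variance $1$ in $\mathbf N$. Given the samples and $\mathbf A$, the rows of $\mathbf Q_0$ are independent Gaussians with covariance

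$$\big(\mathbf V^{\mathsf T}\mathbf{\Psi\Psi}^{\mathsf T}\mathbf V+(l\gamma/m)I\big)^{-1}\succeq\frac ml(G+\gamma I)^{-1}.$$

By (12), the total conditional variance $\mathcal V$ is at least $nme^{\kappa/4}$.

A Gaussian vector $\xi$ with total variance $\mathcal V$ and any mean satisfies $\mathbb Ee^{-s\|\xi\|^2}\le(1+2s\mathcal V)^{-1/2}$ for $s>0$. Taking $s=1/(2\theta\mathcal V)$ gives $\mathbb P(\|\xi\|^2\le\theta\mathcal V)\le\sqrt{e\theta}$. Apply this to $\mathbf Q_0-\hat{\mathbf M}\mathbf V$ with $\theta=e^{-\kappa/8}$.

Also, $\|\mathbf N\|_F\le2\sqrt{nm}$ with probability $1-o(1)$. For large $\kappa_0$ and $l_0$, with probability at least $0.9$,

$$\|\mathbf M-\hat{\mathbf M}\|_F\ge(e^{\kappa/16}-2)\sqrt{nm}\qquad\text{and}\qquad\|\mathbf E\|_F\le2\sqrt{nm}.$$

This proves the theorem. ∎

## Appendix H. Proof of Corollary 1

**Bounding $\kappa$.** Consider the $2m$ equispaced points $\pi(2i-1)/(2m)$ of the circle. Let $\mathcal V'$ be the span of the sines and cosines of the given frequencies, restricted to these points. It is invariant under cyclic shifts, and its dimension $l'$ lies in $[l,2l]$.

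For $f\in\mathcal V'$, let $\tilde f$ be the step function taking the grid values of $f$ on the arcs of length $\pi/m$ centered at the grid points. Exact quadrature gives $\|\tilde f\|=\|f\|$ in $L^2(\mathbb T)$. Moreover,

$$\|f-\tilde f\|\le(\pi/m)\|f'\|\le\pi l^{-\eta}\|f\|.$$

Let $B$ be a set of grid points, and let $R=\max\{1,\nu(B)\}$. If $R\le\eta\ln l'/(2A_0)$ and $l$ is large, Theorem 3 gives

$$\sqrt{\operatorname{leak}(B)}\ge e^{-A_0R}-\pi l^{-\eta}\ge\tfrac12e^{-A_0R}.$$

For larger $R$, the ratio in Definition 2 is at most $2A_0/\eta$. Hence

$$\kappa\le\max\{2A_0+2,\ 2A_0/\eta\}.$$

Theorem 1, with $\eta/2$ in place of $\eta$, now applies to $\mathcal V'$.

**Part (a).** Extend each row of $\mathbf M$ evenly to the circle. Its projection onto $\mathcal V'$ is the even extension of its projection onto the DCT rows. Thus the squared norm of the perturbation doubles.

A uniform $d$-subset of the circle folds onto at most $d$ columns of $\mathbf M$. The law of the folded set is permutation invariant, so it can be coupled to lie in $\mathcal C$.

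The cosine block of the sampled Gram matrix of $\mathcal V'$ is dominated by $\mathbf V^{\mathsf T}\mathbf{\Psi\Psi}^{\mathsf T}\mathbf V$. Passing to a principal block does not decrease the least eigenvalue or increase the trace of the inverse. This gives (i) and (ii) on the event $\mathcal G$ for $\mathcal V'$.

For (iii), apply the rule for $\mathcal V'$ and average its output with its mirror image. This does not increase the error. The restriction of the result to $[m]$ has the form $\mathbf{ARV}^{\mathsf T}$.

**Part (b).** For $N=1$, apply Theorem 1(i) to $\mathcal V'$ with frequencies $|k|$, $k\in\Lambda$. The complexification of $\mathcal V'$ contains the required exponentials. As $m\to\infty$, the randomly ordered sample converges in law to $d$ independent uniform points. The event in question is closed, so its probability bound passes to the limit.

For general $N$, let $b=(1,L,\dots,L^{N-1})$ with $L$ a large integer. The map $k\mapsto\langle k,b\rangle$ is then injective on $\Lambda$. If $s$ is uniform on $[0,1]$, then $sb\bmod1$ converges in law to the uniform distribution on the torus as $L\to\infty$. Apply the case $N=1$ to the image of $\Lambda$, and pass to the limit again. ∎

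## References

[1] J. Chae, S. Bac, U. Saleem, S. Mallikarjun Sharada, and U. Mitra, "Sketched column-based matrix approximation," preprint.

[2] J. Chae, P. Narayanamurthy, S. Bac, S. Mallikarjun Sharada, and U. Mitra, "Matrix approximation with side information: When column sampling is enough," *IEEE Trans. Signal Process.*, vol. 72, pp. 2276–2291, 2024.

[3] J. A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Adv. Adapt. Data Anal.*, vol. 3, pp. 115–126, 2011.

[4] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, pp. 489–509, 2006.

[5] R. F. Bass and K. Gröchenig, "Random sampling of multivariate trigonometric polynomials," *SIAM J. Math. Anal.*, vol. 36, pp. 773–795, 2004.

[6] K. Gröchenig, B. M. Pötscher, and H. Rauhut, "Learning trigonometric polynomials from random samples and exponential inequalities for eigenvalues of random matrices," preprint, 2007.

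[7] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, vol. 13, pp. 819–834, 2013.

[8] A. Nordio, C.-F. Chiasserini, and E. Viterbo, "Bandlimited field reconstruction for wireless sensor networks," arXiv:0707.1954, 2007.

[9] X. Chen and E. Price, "Active regression via linear-sample sparsification," in *Proc. COLT*, 2019.

[10] A. Chkifa and M. Dolbeault, "Randomized least-squares with minimal oversampling and interpolation in general spaces," arXiv:2306.07435, 2023.

[11] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, pp. 12991–13008, 2015.

[12] F. L. Nazarov, "Complete version of Turán's lemma for trigonometric polynomials on the unit circumference," in *Complex Analysis, Operators, and Related Topics*, Oper. Theory Adv. Appl., vol. 113, Birkhäuser, 2000, pp. 239–246.

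[13] J. Fröhlich and T. Spencer, "Absence of diffusion in the Anderson tight binding model for large disorder or low energy," *Commun. Math. Phys.*, vol. 88, pp. 151–184, 1983.

[14] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, pp. 1679–1706, 1994.

[15] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, pp. 73–205, 1995.

[16] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," in *Proc. COLT*, 2020.

[17] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, pp. 1548–1566, 2011.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[19] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.
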